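# Rank-one edges and exactness of Clarke's test

Claude

*Autonomous unpublished manuscript*

Let $h$ be a piecewise $C^1$ mapping, and consider all square systems $F(x)=\Phi(x,h(x))$ with $\Phi$ of class $C^1$. We call $h$ exact at $\bar x$ if, for all these systems, nonsingularity of the generalized Jacobian $\partial F(\bar x)$ is necessary for Lipschitz invertibility. We prove that $h$ is exact if and only if every edge of the polytope $\partial h(\bar x)$ which is exposed by a rank-one functional has a direction of rank one. Among complete simplicial fans, this singles out the products of simplex fans. We also treat variational inequalities over a polyhedron, allowing nonsymmetric Jacobians. Here we consider equations built from a fixed Lipschitz description of the normal cone mapping, with any number of auxiliary variables. A description for which Clarke's test detects every strongly regular problem at a given point exists if and only if the critical cone is simplicial modulo its lineality space.

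*Key words:* Generalized Jacobian, piecewise smooth equation, coherent orientation, matrix polytope, strong regularity, mapping degree.

## 1. Introduction

Let $F$ be a Lipschitz mapping from a neighborhood of $\bar x\in\mathbb R^n$ to $\mathbb R^n$. It is *Lipschitz invertible* at $\bar x$ if it maps a neighborhood of $\bar x$ bijectively onto a neighborhood of $F(\bar x)$, with a Lipschitz inverse. Clarke's test [2] guarantees this when $\partial F(\bar x)$ is *nonsingular*, i.e., contains no singular matrix.

The test can fail for an invertible piecewise linear mapping of the plane (Kummer [9]). For Kojima's form [7] of the Karush–Kuhn–Tucker conditions, however, it loses nothing. Jongen, Klatte and Tammer [6] reduced it there to a sign condition on finitely many determinants, which is necessary for Lipschitz invertibility. Their tool is [6, Lemma 3.2]: if the matrices

$$N_0+\sum_{i\in I}a^ib^{iT},\qquad I\subset\{1,\dots,k\}, \tag{1}$$

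have determinants of one nonzero sign, then so do their convex combinations.

We ask which kinds of nonsmoothness share this property. Fix a piecewise $C^1$ mapping $h$ from a neighborhood of $\bar x$ to $\mathbb R^k$, and consider

$$F(x)=\Phi(x,h(x)), \tag{2}$$

where $\Phi$ is any $C^1$ mapping with values in $\mathbb R^n$. We call $h$ *exact* at $\bar x$ if $\partial F(\bar x)$ is nonsingular for every such $F$ which is Lipschitz invertible at $\bar x$. In Kojima's system, $h$ consists of the positive parts of the inequality multipliers.

Our main result characterizes exactness by the edges of $\partial h(\bar x)$. It also identifies the matrix polytopes $\mathcal P$ for which nonsingularity of every image $A+B\mathcal P$ is decided by the determinants at the vertices. As an application, we find all complete simplicial fans on which every piecewise linear homeomorphism passes Clarke's test.

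When the test is not exact, one may hope to repair it by writing the problem differently. For variational inequalities over a polyhedron we determine when another Lipschitz description of the normal cone mapping can do this. It can precisely when the critical cone can be defined by linearly independent constraints.

Several sufficient conditions are known. Besides (1), determinant tests exist for interval matrices (Baumann [1], Rohn [13]) and for independently chosen rows or columns (Sznajder and Gowda [16]). Griewank et al. [5] use the rank-one argument for systems with independent kinks. All of these start from a product structure. Our criterion is necessary as well as sufficient, and it does not require such a structure. Sun [15] proved exactness at local minimizers of semidefinite programs, which are not piecewise $C^1$ problems. Kuhn and Löwen [8] and Robinson [12] studied a different question, namely when equal determinant signs imply invertibility.

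Section 2 contains the characterization, Section 3 treats fans, and Section 4 treats variational inequalities.

We write conv, int and span for the convex hull, the interior and the linear hull. A set of square matrices is *coherent* if all its determinants have the same nonzero sign. An *arrangement* is a finite set of hyperplanes through the origin. Its *chambers* are the closures of the components of the complement, and its *cells* are the faces of the chambers.

## 2. An Exactness Theorem

A mapping is *piecewise $C^1$* if it is locally a continuous selection of finitely many $C^1$ mappings. We denote by $\partial_Bh(\bar x)$ the set of limits of Jacobians $\nabla h(x)$ as $x\to\bar x$, so that $\partial h(\bar x)=\operatorname{conv}\partial_Bh(\bar x)$. We use the following known facts.

**Lemma 2.1** (see [14, Chapters 2 and 4] for (a) and (b), and [10] or [4, Section 4.6] for (c)).

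(a) *If $h$ is piecewise $C^1$, then $\mathcal V=\partial_Bh(\bar x)$ is finite, and $h(x)-h(\bar x)=V(x-\bar x)+o(\|x-\bar x\|)$ with some $V\in\mathcal V$ depending on $x$. For $F$ as in (2), one has $\partial_BF(\bar x)=A+B\mathcal V$, where $A$ and $B$ are the partial Jacobians of $\Phi$.*

(b) *A continuous piecewise linear mapping of $\mathbb R^n$ to itself with coherent pieces is open.*

(c) *A piecewise $C^1$ mapping $F$ is Lipschitz invertible at $\bar x$ if and only if $\partial_BF(\bar x)$ is coherent and the local degree of $F$ at $\bar x$ is $\pm1$.* □

Let $\mathcal V$ be a nonempty finite set of $(k,n)$-matrices, let $\mathcal P=\operatorname{conv}\mathcal V$, and put

$$\varphi(a,u)=\max_{V\in\mathcal P}a^TVu,\qquad a\in\mathbb R^k,\ u\in\mathbb R^n. \tag{3}$$

A face of $\mathcal P$ is *visible* if it is the set of maximizers in (3) for some $(a,u)$. The *rank* of an edge $[V,V']$ is the rank of $V-V'$. If $\mathcal P$ is a segment, it counts as an edge of itself.

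Let $\mathcal V^*$ be the set of visible vertices. The maximizer in (3) is unique for a dense set of pairs $(a,u)$. By continuity, $\mathcal P$ may therefore be replaced by $\mathcal V^*$ in (3).

**Theorem 2.1** (Exactness Theorem). *The following conditions are equivalent.*

(i) *For all $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times k}$, coherence of $A+B\mathcal V$ implies nonsingularity of $A+B\mathcal P$.*

(ii) *Every visible edge of $\mathcal P$ has rank one.*

(iii) *There are arrangements in $\mathbb R^k$ and $\mathbb R^n$ such that $\varphi$ agrees with a bilinear form on each product of two chambers.*

*If they hold, coherence of $A+B\mathcal V^*$ suffices in* (i).

*If $\mathcal V=\partial_Bh(\bar x)$ for a piecewise $C^1$ mapping $h$, these conditions are equivalent to exactness of $h$ at $\bar x$. If they fail, exactness is violated by an affine $\Phi$.*

In particular, if $h$ is exact, coherence of $\partial_BF(\bar x)$ alone implies Lipschitz invertibility of (2). No degree condition is needed.

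The main step of the proof is the next lemma.

**Lemma 2.2.** *Let $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be convex in its first argument. Suppose that*

$$\psi(a,u)=a^TM_{\alpha\omega}u\quad\text{for }(a,u)\in\alpha\times\omega,$$

*where $\alpha$ and $\omega$ run through the chambers of two arrangements, and that the set of all $M_{\alpha\omega}$ is coherent. Then for each $u\ne0$ there is an $a$ with $\psi(a,u)<0$.*

**Proof.** Add the coordinate hyperplanes to the first arrangement, so that its chambers are pointed. For each of its cells $\tau$, put

$$Z_\tau=\{u\neq0\mid \psi(\cdot,u)\ge0\text{ on }\mathbb R^n,\ \psi(\cdot,u)=0\text{ on }\tau\}.$$

If the assertion is false, then $Z_{\{0\}}\ne\emptyset$. Choose $\tau$ of largest dimension with $Z_\tau\neq\emptyset$, choose a chamber $\alpha\supset\tau$, and put $L=\tau^\perp$.

Define $G(u)=M_{\alpha\omega}u$ for $u\in\omega$. This is consistent on overlaps, since $a^TG(u)=\psi(a,u)$ for all $a$ in the full-dimensional cone $\alpha$. The mapping $G$ is continuous, vanishes only at $0$, and is open by Lemma 2.1(b). We have $G(Z_\tau)\subset L\setminus\{0\}$, so $\dim L\ge1$.

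*The case $\dim L=1$.* Here $\tau$ is the common facet of $\alpha$ and another chamber $\beta$. Take $u\in Z_\tau$ and a chamber $\omega\ni u$. The two bilinear forms agree on $\tau\times\omega$. Hence $M_{\alpha\omega}-M_{\beta\omega}$ has range in $L$, and so has rank at most one.

The vectors $M_{\alpha\omega}u$ and $M_{\beta\omega}u$ lie in $L$. They point in opposite directions, because $\psi(\cdot,u)\geq0$ on both sides of $\tau$. Thus a convex combination of the two matrices annihilates $u$. The determinant is affine along a rank-one segment, so this contradicts coherence.

*The case $\dim L\ge2$.* We first show that $Z_\tau$ is relatively open in $G^{-1}(L)$. Let $u\in Z_\tau$, and let $\beta$ be any chamber containing $\tau$. The zeros of $\psi(\cdot,u)$ in $\beta$ form a face of $\beta$ containing $\tau$. By the choice of $\tau$, this face equals $\tau$. Hence $\psi(e,u)>0$ for each unit generator $e$ of an extreme ray of $\beta$ not contained in $\tau$.

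These finitely many inequalities persist for $u'$ near $u$. If also $G(u')\in L$, then $\psi(\cdot,u')$ vanishes on $\tau$, and hence is nonnegative on all chambers containing $\tau$. A relative interior point of $\tau$ is then a local minimizer of $\psi(\cdot,u')$, with value $0$. By convexity it is a global minimizer, so $u'\in Z_\tau$.

We can therefore write $Z_\tau=O\cap G^{-1}(L)$ with $O$ open, and $G(Z_\tau)=G(O)\cap L$ is open in $L$. It is also closed in $L\setminus\{0\}$, since it consists of the positive multiples of a compact set not containing $0$. Connectedness gives $G(Z_\tau)=L\setminus\{0\}$.

But $a^TG(u)\ge0$ for $a\in\alpha$ and $u\in Z_\tau$. This forces $\alpha\subset L^\perp$, which is impossible for a chamber. □

**Proof of Theorem 2.1.** *(ii) implies (iii).* For each difference of two elements of $\mathcal V$ having the form $cb^T\ne0$, put $c^\perp$ into the first arrangement and $b^\perp$ into the second. Let $U$ be the interior of a product of chambers.

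If a difference $D$ has rank at least two, the polynomial $a^TDu$ is irreducible. Two nonproportional polynomials of this kind have a common real zero set of codimension at least two. Remove all these common zero sets from $U$. The remaining set $U'$ is connected and dense in $U$.

Suppose that (3) has several maximizers in $\mathcal V$ at a point of $U'$. Their nonzero differences cannot have rank one, by the definition of $U$. They are therefore mutually proportional, by the definition of $U'$. This gives a visible edge of rank at least two, contrary to (ii).

The maximizer is thus unique on $U'$. It is locally constant, hence constant, and (iii) follows by continuity.

*(iii) implies (i), with $\mathcal V^*$ in place of $\mathcal V$.* The function

$$\psi(a,u)=a^TAu+\varphi(B^Ta,u)=\max_{M\in A+B\mathcal V^*}a^TMu$$

is the support function of $(A+B\mathcal P)u$. Pull back the first arrangement by $B^T$, discarding hyperplanes that contain the range of $B^T$. Then $\psi$ is bilinear on each product of chambers. The matrix of each such form belongs to $A+B\mathcal V^*$, since one member of this finite set attains the maximum on an open subset of the product.

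If $A+B\mathcal V^*$ is coherent, Lemma 2.2 gives $0\notin(A+B\mathcal P)u$ for all $u\neq0$.

*(i) implies (ii).* Suppose that $(a,u)$ exposes an edge with direction $D$ of rank at least two. Then $a^TDu=0$.

We may assume that $Du\neq0$. Otherwise, add to $u$ a small vector from $\ker(a^TD)\setminus\ker D$. This set is nonempty by the rank assumption, and the exposed face does not change. In the same way we then arrange that $D^Ta\neq0$.

Choose $a'$ and $u'$ with $a'^TDu=a^TDu'=1$. The vectors $u,u'$ are independent, so after a linear change of variables we have $u=e_1$ and $u'=e_2$. Take a point $V_0\notin\mathcal V$ on the edge. Let $J_s(V)$ be the matrix with rows

$$se_1^T-a^T(V-V_0),\qquad \Lambda e_2^T+a'^T(V-V_0),\qquad e_3^T,\ \dots,\ e_n^T.$$

It has the form $A_s+BV$, and its determinant is that of its leading $(2,2)$-block $N_s(V)$.

If $V\in\mathcal V$ is not on the edge, the upper left entry of $N_0(V)$ is positive. The symmetric part of $N_0(V)$ is then positive definite for large $\Lambda$. If $V\in\mathcal V$ is on the edge, then $V=V_0+tD$ with $t\ne0$, and

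$$N_0(V)=\begin{pmatrix}0&-t\\ t&\Lambda+t\,a'^TDe_2\end{pmatrix},\qquad \det N_0(V)=t^2 .$$

We can thus fix $\Lambda$ so that, for all $V\in\mathcal V$,

$$\det N_s(V)>0\ \ (s\ge0),\qquad N_s(V)+N_s(V)^T\text{ is positive definite}\ \ (s>0). \tag{4}$$

Since $N_0(V_0)=\operatorname{diag}(0,\Lambda)$ is singular, (i) fails.

*Exactness.* By Lemma 2.1(a) and (c), condition (i) implies exactness. Conversely, suppose that (ii) fails. With the matrices just constructed, put

$$F_s(x)=A_s(x-\bar x)+B(h(x)-h(\bar x)).$$

By (4) and Lemma 2.1(a), we have $\|F_s(x)\|\ge c\|x-\bar x\|$ near $\bar x$ for some $c>0$, uniformly in $s\in[0,1]$. So $F_0$ and $F_1$ have the same local degree.

By (4), all matrices in $\partial F_1(\bar x)$ have positive determinant. The degree is therefore $1$ by [6, Lemma 2.2]. Lemma 2.1(c) shows that $F_0$ is Lipschitz invertible. However, $\partial F_0(\bar x)$ contains the singular matrix $J_0(V_0)$. □

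**Remark 2.1.** For the matrices (1), all edges have rank one, and we recover [6, Lemma 3.2]. For an interval matrix with center $N$ and radius $\Delta$, we have $\varphi(a,u)=a^TNu+|a|^T\Delta|u|$. The test on $\mathcal V^*$ is then Baumann's criterion [1, 13].

**Remark 2.2.** An exact mapping can have invisible edges of rank two. On the subspace

$$\{(y,z)\in\mathbb R^4\times\mathbb R^4\mid y_1+y_2=-z_1-z_2,\ \ y_3+y_4=z_3+z_4\},$$

let $h=(\max_{0\le i\le4}y_i,\ \max_{0\le j\le4}z_j)$, where $y_0=z_0=0$. The pieces which occur on open sets are the $(y_i,z_j)$ with $(i,j)\ne(0,0)$. Thus $\partial h(0)$ is the convex hull of all vertices but one of a product of two simplices. Its edge joining $(y_1,0)$ to $(0,z_1)$ has rank two.

The two equations prevent $a_1y$ and $a_2z$ from both being componentwise negative. Hence $\varphi=\max_i a_1y_i+\max_j a_2z_j$, which satisfies (iii). So $h$ is exact at $0$.

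## 3. Simplicial fans

A *complete simplicial fan* is a finite face-to-face subdivision of $\mathbb R^n$ into cones, each generated by a basis. A *simplex fan* consists of the cones over the faces of a simplex having $0$ in its interior. Products of fans are taken with respect to a direct sum decomposition of $\mathbb R^n$. For example, the orthants form a product of $n$ one-dimensional simplex fans.

**Theorem 3.1.** *Let $\Sigma$ be a complete simplicial fan in $\mathbb R^n$. Every homeomorphism of $\mathbb R^n$ which is linear on the cones of $\Sigma$ has a nonsingular generalized Jacobian at $0$ if and only if $\Sigma$ is a product of simplex fans.*

We need one consequence of condition (iii).

**Lemma 3.1.** *Let $\mathcal V$ satisfy* (iii). *For all $a$ in a dense open set, the points $V^Ta$, $V\in\mathcal V$, are distinct, and $V-V'$ has rank one whenever $[V^Ta,V'^Ta]$ is an edge of their convex hull.*

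**Proof.** Take $a$ in the interior of a chamber $\alpha$, with the points $V^Ta$ distinct. The support function of their hull is $\varphi(a,\cdot)$.

The normal cone of the edge has dimension $n-1$. At a generic point of it, two adjacent chambers $\omega,\omega'$ meet, on which $\varphi(a,\cdot)$ has gradients $V^Ta$ and $V'^Ta$. The matrices representing $\varphi$ on $\alpha\times\omega$ and $\alpha\times\omega'$ belong to $\mathcal V$, so they are $V$ and $V'$. Hence $V-V'$ vanishes on the hyperplane spanned by $\omega\cap\omega'$. □

**Proof of Theorem 3.1.** Let the columns $r_1,\dots,r_N$ of a matrix $R$ generate the rays of $\Sigma$. We identify each maximal cone with its index set $\sigma$. Let $V_\sigma x\in\mathbb R^N$ be the coefficient vector of $x$ in the basis $\sigma$, padded with zeros, and put $h(x)=V_\sigma x$ on that cone.

The mappings which are linear on the cones of $\Sigma$ are precisely the mappings $Ax+Bh(x)$. Such a mapping is a homeomorphism if and only if it is Lipschitz invertible at $0$. By Theorem 2.1, we must therefore decide when $\{V_\sigma\}$ satisfies (i)–(iii).

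For a simplex fan, all differences $V_\sigma-V_\tau$ have range in the line $\ker R$. For a product of simplex fans, $\mathcal P$ is a product of such polytopes. All its edges have rank one, so (ii) holds.

Conversely, assume (iii). For $j\notin\sigma$, put

$$d_{j\sigma}=e_j-V_\sigma r_j\in\ker R.$$

Take $a$ as in Lemma 3.1, with $a^Td_{j\sigma}\ne0$ for all such pairs. Put $x_\sigma=V_\sigma^Ta$ and $X=\operatorname{conv}\{x_\sigma\}$. Then

$$a_j-r_j^Tx_\sigma=0\ \ (j\in\sigma),\qquad a_j-r_j^Tx_\sigma=a^Td_{j\sigma}\ne0\ \ (j\notin\sigma). \tag{5}$$

Each $\sigma$ has $n$ neighbors $\tau$, defined by $|\sigma\cap\tau|=n-1$. By (5), the corresponding vectors $x_\tau-x_\sigma$ are nonzero multiples of the basis dual to $(r_i)_{i\in\sigma}$. So $\dim X=n$.

The kernel of $V_\sigma-V_\tau$ is $\operatorname{span}\{r_i\mid i\in\sigma\cap\tau\}$. By Lemma 3.1, edges of $X$ therefore join only neighbors. A vertex has at least $n$ edges, so it is joined to all its neighbors. The neighbor graph is connected, and hence every $x_\sigma$ is a vertex with exactly these $n$ edges.

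It follows from the form of the edges that each function $a_j-r_j^Tx$ has one weak sign on $X$. For fixed $j$, the linear forms $a^Td_{j\sigma}$ thus have the same sign on a dense set of vectors $a$. They are positive multiples of one another, and each has coefficient $1$ at $a_j$. Consequently $d_{j\sigma}=d_j$ does not depend on $\sigma$. Every $j$ is omitted by some $\sigma$, so all $d_j$ are defined.

Call $i$ and $j$ equivalent if $d_i$ is a positive multiple of $d_j$. For any $\sigma$, the vectors $d_j$, $j\notin\sigma$, form a basis of $\ker R$. The omitted indices are therefore pairwise inequivalent.

If a neighbor of $\sigma$ replaces $i$ by $j$, then $i$ and $j$ are equivalent. Indeed, $\sigma\cup\{j\}$ supports only one linear dependence up to scale, and $r_i,r_j$ lie on opposite sides of the common wall. By connectedness, every $\sigma$ omits exactly one index from each class.

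Let $J$ be a class and $j\in J$. The vector $d_j$ is positive on $J$. If $i\notin J$, choose $\sigma$ omitting $i$, and let $j'$ be the index it omits from $J$. Then $d_{j'}$, and hence $d_j$, vanishes at $i$.

Thus $\ker R$ has a basis consisting of one positive dependence on each class. The spans of the classes form a direct sum, and each class generates a simplex fan in its span. Every maximal cone of $\Sigma$ belongs to the product of these fans. Completeness gives equality. □

## 4. Strong regularity of variational inequalities

Let $K\subset\mathbb R^n$ be a convex polyhedron with normal cone mapping $N_K$, and fix $\bar v\in N_K(\bar x)$. We consider

$$0\in f(x)+N_K(x), \tag{6}$$

where $f$ is of class $C^1$ and $f(\bar x)=-\bar v$. The solution $\bar x$ is *strongly regular* [11] if the linearized problem has a locally unique solution depending in a Lipschitz way on small additive perturbations.

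The *critical cone* is $C=T_K(\bar x)\cap\bar v^\perp$, where $T_K$ denotes the tangent cone. For a face $E$ of $C$, let $\Pi_E$ be the orthogonal projection onto $\operatorname{span}E$. Let $\det_EM$ be the determinant of $\Pi_EM$ on that subspace, with value $1$ if $E=\{0\}$.

**Lemma 4.1** (Robinson [12]; see also [3]). *Near $(\bar x,\bar v)$, the graph of $N_K$ is the translate by $(\bar x,\bar v)$ of the graph of $N_C$. The solution $\bar x$ is strongly regular if and only if the numbers $\det_E\nabla f(\bar x)$, for all faces $E$ of $C$, have the same nonzero sign.* □

**Definition 4.1.** A *reformulation* is a Lipschitz mapping $h=(p,q,r)$ from a neighborhood of a point $\bar z\in\mathbb R^{n+m}$ to $\mathbb R^n\times\mathbb R^n\times\mathbb R^m$, with $m\ge0$, such that $h(\bar z)=(\bar x,\bar v,0)$ and

$$r(z)=0\ \Longrightarrow\ q(z)\in N_K(p(z)).$$

It assigns to (6) the equation

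$$F_f(z):=\big(f(p(z))+q(z),\ r(z)\big)=0 .$$

It is *exact for* (6) if $\partial F_f(\bar z)$ is nonsingular for every $f$ for which $\bar x$ is strongly regular.

The mapping $h$ may depend on $K$, $\bar x$ and $\bar v$, but not on $f$. It need not be piecewise $C^1$. Examples are Kojima's system and systems built from Lipschitz complementarity functions, with multipliers or slack variables. The *normal map* is the case where $m=0$, $p$ is the Euclidean projection onto $K$, and $q(z)=z-p(z)$.

Facet normals of $C$ are taken in $\operatorname{span}C$. They are linearly independent precisely when $C$ is simplicial modulo its lineality space.

**Theorem 4.1.**

(i) *A reformulation which is exact for* (6) *exists if and only if the facet normals of $C$ are linearly independent.*

(ii) *The normal map is exact for* (6) *if and only if they are pairwise orthogonal.*

The obstruction comes from the next lemma. Call $M$ *admissible* for $C$ if $\det_EM>0$ for all faces $E$. Write $C^*=\{b\mid b^Tx\ge0\text{ for all }x\in C\}$.

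**Lemma 4.2.** *Let $C$ be a pointed, full-dimensional polyhedral cone. Let $G$ be a nonsingular matrix such that $MG+I$ is nonsingular for every admissible $M$. Then $GC^*=C$.*

**Proof.** Fix $b,c\in\operatorname{int}C^*$ and $s_0>0$. For $0\le s\le s_0$, put

$$M(s)=\delta^3I+\delta(bb^T+cc^T)+s\,bc^T.$$

Let $E$ be a face of dimension $d\ge1$, and write $b_E=\Pi_Eb$, $c_E=\Pi_Ec$. Let $\gamma_E$ be the Gram determinant of $b_E,c_E$. The determinant formula for a rank-two update gives

$$\det\nolimits_EM(s)=\delta^{3(d-2)}\Big[\delta^6+\delta^3\big(\delta\|b_E\|^2+\delta\|c_E\|^2+s\,b_E^Tc_E\big)+\delta^2\gamma_E\Big].$$

If $\gamma_E>0$, this is positive for small $\delta>0$, uniformly in $s$. If $\gamma_E=0$, then $b_E$ and $c_E$ are positive multiples of each other, since both are positive on $E\setminus\{0\}$. The determinant is again positive.

For small $\delta$, all $M(s)$ are therefore admissible, and $\det(M(s)G+I)$ has no zero on $[0,s_0]$. As $\delta\to0$, it converges uniformly to $1+s\,c^TGb$. Hence $1+s_0c^TGb\ge0$. Since $s_0,b,c$ were arbitrary, $GC^*\subset C$.

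The spans of the faces of $C^*$ are the spaces $E^\perp$. By Jacobi's identity for complementary minors, the inverse of a matrix $M'$ admissible for $C^*$ is admissible for $C$. Thus

$$M'G^{-1}+I=M'(I+M'^{-1}G)G^{-1}$$

is nonsingular. Applying the first part to $C^*$ and $G^{-1}$ gives $G^{-1}C\subset C^*$. □

**Proof of Theorem 4.1.** By Lemma 4.1 we may assume that $K=C$ and $\bar x=\bar v=0$.

*Sufficiency.* If the normals are independent, then $C=TC_0$, where $T$ is nonsingular and $C_0$ is a product of copies of $\mathbb R$, $\mathbb R_+$ and $\{0\}$. Let $\pi$ be the projection onto $C_0$, and take

$$m=0,\qquad p(z)=T\pi(z),\qquad q(z)=T^{-T}(z-\pi(z)).$$

With $M=\nabla f(0)$, the set $\partial_BF_f(0)$ consists of the matrices

$$T^{-T}(T^TMT\Delta+I-\Delta),$$

where $\Delta$ runs through the diagonal projections onto the spans of the faces of $C_0$. The determinant of the bracket has the sign of the corresponding $\det_EM$. These matrices have the form (1), so Lemma 4.1 and [6, Lemma 3.2] give exactness.

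If the normals are orthogonal, $T$ can be taken orthogonal. The reformulation is then the normal map up to a linear change of variables.

*Necessity: reduction.* Let $h$ be exact for (6). We use only linear $f(x)=Mx$, and write $F_M$ for $F_f$.

Write $C=L_0\oplus C'$, where $L_0$ is the lineality space and $C'\subset L_0^\perp$. Put $L=\operatorname{span}C'$. Project $p$ and $q$ onto $L$, and append to $r$ the component of $p+q$ in $L^\perp$. This gives a reformulation for $C'$.

If $M'$ is admissible for $C'$, then $M'\oplus I$ is admissible for $C$, and the two equations coincide. We may therefore assume that $C$ is pointed and full-dimensional, with $\partial F_M(\bar z)$ nonsingular for all admissible $M$. The case $L=\{0\}$ is trivial.

For $H=(P,Q,R)\in\partial h(\bar z)$, the matrix

$$J_M(H)=\begin{pmatrix}MP+Q\\R\end{pmatrix}$$

belongs to $\partial F_M(\bar z)$. Since $I$ is admissible, we can define

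$$Z(H)=J_I(H)^{-1}\begin{pmatrix}I\\0\end{pmatrix},\qquad W(H)=PZ(H).$$

The function $W$ is rational and continuous on the convex set $\partial h(\bar z)$. Multiplying $J_M(H)$ by the injective matrix $Z(H)$ shows that

$$MW(H)+I-W(H)\ \text{ is nonsingular for every admissible }M. \tag{7}$$

*Every $\Pi_E$ is a value of $W$.* By Clarke's inverse function theorem, $z(w)=F_I^{-1}(w,0)$ is defined and Lipschitz for small $w$. By Definition 4.1, $p(z(w))$ is the projection of $w$ onto $C$. On the full-dimensional cone $E-(C^*\cap E^\perp)$ we therefore have

$$h(z(w))=Sw,\qquad S=(\Pi_E,\ I-\Pi_E,\ 0).$$

Choose a small $w$ in the interior of this cone at which $z(\cdot)$ has a Jacobian $Y$. Then

$$h(z(w)+Yd)=h(z(w))+Sd+o(\|d\|).$$

Let $h_t$ be a mollification of $h$ at radius $t^2$, and put

$$H_t=\int_{[0,1]^n}\nabla h_t(z(w)+tY\xi)\,d\xi .$$

We have $h_t-h=O(t^2)$. Integrating in each variable $\xi_i$ thus gives $H_tY\to S$ as $t\to0$. By convexity and upper semicontinuity of $\partial h$, each cluster point of $H_t$ belongs to $\partial h(z(w))$.

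Now let $w\to0$ through such points. The matrices $Y$ remain bounded. In the limit we obtain $H\in\partial h(\bar z)$ and a matrix $Y$ with $HY=S$. This implies $Y=Z(H)$ and $W(H)=\Pi_E$.

*Conclusion of the proof.* In particular, $W$ takes the values $0$ and $I$. Neither of the rational functions $\det W$ and $\det(I-W)$ vanishes identically, so both are nonzero on a dense subset of $\partial h(\bar z)$. On that subset, (7) and Lemma 4.2 give

$$GC^*=C,\qquad\text{where }G=W(I-W)^{-1}. \tag{8}$$

Let $E$ be an extreme ray of $C$. Choose values $W_k\to\Pi_E$ for which (8) holds, and let $G_k$ be the corresponding matrices. The inner facet normals $\nu_1,\dots,\nu_l$ generate the extreme rays of $C^*$. After passing to a subsequence, we have

$$G_k\nu_j=\lambda_{jk}y_j,\qquad\lambda_{jk}>0,$$

where the fixed vectors $y_1,\dots,y_l$ generate distinct extreme rays of $C$.

Since $W_k(I+G_k)=G_k$, it follows that $W_k(\nu_j+\lambda_{jk}y_j)=\lambda_{jk}y_j$. Divide by $1+\lambda_{jk}$ and pass to a further subsequence. This yields

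$$\Pi_E\big((1-\theta_j)\nu_j+\theta_jy_j\big)=\theta_jy_j,\qquad\theta_j\in[0,1].$$

Unless $y_j\in E$, we obtain $\theta_j=0$ and $\nu_j\perp E$.

Thus each extreme ray of $C$ is orthogonal to all the $\nu_j$ but at most one. Each $\nu_j$ is nonorthogonal to some extreme ray, because these rays span $\mathbb R^n$. Hence the $\nu_j$ are linearly independent, which proves (i).

If the normal map of $C$ is exact, so is that of $C'$. We may again take $C$ pointed and full-dimensional. In this case $W=P$, so $\frac12I$ is a value of $W$, and (8) gives $C=C^*$. Each $\nu_i$ now generates an extreme ray of $C$. It is orthogonal to all normals but one, and that one is $\nu_i$ itself. This proves (ii). □

**Remark 4.1.** The smallest critical cone without an exact reformulation is a cone over a quadrilateral in $\mathbb R^3$. The matrices $M(s)$ in Lemma 4.2 are in general nonsymmetric. Theorem 4.1 makes no impossibility claim for the smaller class of problems in which $f$ is a gradient.
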